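# Replicable Learning with Linear Overhead in the Length of the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable algorithm returns the same answer, with high probability, on two independent samples from one population. For learning with $N$ hypotheses, the known general methods use about $\log^2 N$ samples, even when the class can be learned from far fewer than $\log N$. We determine the correct bound for such classes. For every class of bounded losses with sequential Rademacher complexity at most $\sqrt{\kappa T}$ over $T$ rounds, we show that $O(\kappa\log N/(\alpha^2\rho^2))$ samples suffice for excess risk $\alpha$ and replication failure probability $\rho$. We also prove a worst-case lower bound that matches it in all four parameters, up to an absolute constant. The upper bound extends to every task whose error is Lipschitz in a family of expectations, and $\log N$ can be replaced by the sample complexity of a purely private learner. For linear losses the algorithm is an explicit convex program. For general tasks we obtain it by duality with reversible Markov chains on datasets.

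## 1 Introduction

Many statistical procedures report one of finitely many answers, such as a hypothesis, a set of features, a matching or a graph. A second study with fresh data will often report a different answer, even when both answers are accurate. This makes such findings hard to confirm.

Replicability (Impagliazzo et al., 2022) addresses the problem by requiring two runs that share a random seed to agree exactly. Bun et al. (2023) showed that a class of $N$ hypotheses can be learned replicably from about $\log^2N$ samples, and that the square is necessary in the worst case. The hard classes, however, already need $\log N$ samples without replicability. Most structured classes are much easier.

Consider finding a perfect matching of nearly minimal average cost between two sets of $m$ items, from samples of the cost matrix. Here $\log N\approx m\log m$, yet $O(\log m)$ samples suffice without replicability. The general replicable methods need about $m^2$ samples, whether they select among matchings or round all the entries of the matrix. To our knowledge, it has been open whether a small complexity of the losses always allows the square to be removed.

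The main obstacle is visible in the exponential mechanism. Its temperature must be about $\alpha/\log N$, or else the many poor answers can outweigh the good ones. At this temperature, a sampling fluctuation of order $\alpha/\log N$ can move most of the probability from one group of good answers to another, however simple the losses are.

We remove the obstacle in two settings. For linear losses, we add a strongly convex penalty on the *mean* of the output distribution. It resists exactly those movements of probability that a data point can reward. For general tasks, we write the existence of a stable output distribution as a convex feasibility problem. Each candidate certificate of infeasibility defines a Markov chain on datasets, and running that chain refutes the certificate.

Our contributions are: (1) a replicable algorithm whose sample size is the product of the online complexity and the length of the answer; (2) an explicit version for linear losses; (3) a matching lower bound. The table compares sample sizes at constant accuracy, confidence and replicability. The earlier bounds follow from Bun et al. (2023) and Hopkins et al. (2024).

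| Problem | Earlier general methods | This paper |
|---|---|---|
| $N$ hypotheses, online complexity $\kappa$ | $\tilde O(\log^2N)$ | $\Theta(\kappa\log N)$ in the worst case |
| $N$ answers, determined by $d$ expectations | $\tilde O(\min\{d,\log^2N\})$ | $O(\log d\,\log N)$ |
| Purely private learner with $m$ samples | $\tilde O(m^2)$ | $O(\kappa m)$ |
| Perfect matchings of $K_{m,m}$ | $\tilde O(m^2)$ | $\Theta(m\log^2m)$ |

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 presents the algorithms and their guarantees. Section 5 gives the lower bound, and Section 6 discusses what remains open.

**Notations:** The data domain $\mathcal Z$ is countable, and no bound depends on its size. The answer set $\mathcal Y$ has finite size $N\ge2$, and $\Delta(\mathcal Y)$ is the set of distributions on it. The empirical distribution of $S\in\mathcal Z^n$ is $P_S$, and $\delta_z$ is the point mass at $z$. We write $J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. For a class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ and a signed measure $\mu$, let $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\mu|$. Logarithms are natural, and $c,C$ denote positive absolute constants.

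## 2 Background

$\diamond$ **Replicability** is usually obtained in two steps. One computes a distribution over answers that changes little between samples, and then draws from it by correlated sampling (Kleinberg and Tardos, 2002). This approach was developed by Ghazi et al. (2021), Bun et al. (2023) and Kalavasis et al. (2023). Bun et al. also turn private algorithms into replicable ones at a quadratic cost in samples.

Hopkins et al. (2024) connect replicability with isoperimetry, and show that estimating $d$ bounded means takes $\tilde\Theta(d/(\alpha^2\rho^2))$ samples. Our lower bound follows their isoperimetric approach. Hopkins et al. (2025) obtain nearly linear overhead for products of independent selection problems, with a nearly matching lower bound. Their upper bound uses the product structure, which we do not assume. For the realizable case, see Larsen et al. (2026) and Zhang (2026).

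$\diamond$ **Online complexity** is measured here by sequential Rademacher averages, which control the regret of online learning (Rakhlin et al., 2015). For binary classification with finite Littlestone dimension, private learners exist whose sample size does not depend on $N$; see Moran and Yan (2026) for a nearly linear bound. Our lower bound shows that replicable learning with real-valued losses must depend on $N$, even when the online complexity is constant.

$\diamond$ **Stable output distributions** are central to differential privacy, beginning with the exponential mechanism (McSherry and Talwar, 2007). Stability in relative entropy bounds the mutual information between sample and output (Raginsky et al., 2016; Feldman and Steinke, 2018). The closest precedent for our linear algorithm is the regularized exponential mechanism of Gopi et al. (2023). It penalizes each point of a convex set, relies on log-concavity, and pays for the dimension. We penalize the mean of a distribution on an arbitrary finite set.

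Our general construction borrows two tools from metric geometry. The first is the duality between Lipschitz constraints and reversible Markov chains, together with smoothing by the resolvent of the chain (Ball, 1992). The second is the forward–backward martingale decomposition (Lyons and Zheng, 1988), in the form used by Naor et al. (2006). Related bounds for random partitions of finite subsets of $L_p$ were proved by different methods by Naor and Ren (2025).

## 3 Replicability for Statistical Tasks

**Definition 1 (Replicability).** An algorithm $\mathcal A$ with random seed $\omega$ is $\rho$-replicable if, for every distribution $P$ and independent $S,S'\sim P^n$,
$$\mathbb P[\mathcal A(S;\omega)\ne\mathcal A(S';\omega)]\le\rho .$$

**Definition 2 (Task).** A task over $\mathcal F$ is a function $\mathrm{err}(P,y)\ge0$ such that, for all distributions $P,Q$ and all $y\in\mathcal Y$,
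$$|\mathrm{err}(P,y)-\mathrm{err}(Q,y)|\le\|P-Q\|_{\mathcal F}.$$

The main example is learning with a loss $\ell:\mathcal Y\times\mathcal Z\to[-1,1]$. The excess risk of $y$ is $\mathbb E_P\ell(y,z)-\min_{y'}\mathbb E_P\ell(y',z)$. Half the excess risk is a task over $\mathcal F=\{\ell(y,\cdot):y\in\mathcal Y\}$.

**Assumption 1 (Online complexity).** There is $\kappa\ge1$ such that
$$\mathbb E\Big\|\sum_{t=1}^T\varepsilon_t\delta_{z_t}\Big\|_{\mathcal F}\le\sqrt{\kappa T}$$
for every $T$ and every process in which $z_t$ is chosen from the history, possibly at random, and $\varepsilon_t$ is then drawn as a fresh uniform sign.

By the sub-Gaussian maximal inequality, a class of $d$ functions satisfies Assumption 1 with $\kappa=2\log(2d)$.

**Assumption 2 (Length of the answer).** There are $B\ge1$ and $q\in\Delta(\mathcal Y)$ such that $q\{y:\mathrm{err}(P,y)=0\}\ge\exp(-B)$ for every $P$.

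If every $P$ has an answer of zero error, the uniform distribution gives $B=\max\{1,\log N\}$.

**Definition 3 (Accurate and stable rules).** A rule assigns a distribution $p_S\in\Delta(\mathcal Y)$ to each $S\in\mathcal Z^n$. It is *$a$-accurate* if $\sum_yp_S(y)\,\mathrm{err}(P_S,y)\le a$ for every $S$. It is *$\eta$-stable* if $J(p_S,p_{S'})\le\eta$ whenever $S$ and $S'$ are neighbors, that is, differ in exactly one entry.

## 4 Replicable Solution of Statistical Tasks

We first convert accurate and stable rules into replicable algorithms, and then construct such rules in two settings. Proofs are in the appendix.

### 4.1 A Rounding Procedure

We use correlated sampling with a soft cutoff. The cutoff discards answers with large empirical error, so that high confidence costs only an additive term. Let $\psi(t)=\min\{1,(2-4t/\alpha)_+\}$.

> **Algorithm 1: Replicable rounding.**
>
> **Input:** a sample $S$, a rule $p$ and an accuracy $\alpha$.
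>
> **Seed:** independent uniform pairs $(y_j,u_j)\in\mathcal Y\times[0,1]$, for $j\ge1$.
>
> 1. Set $r_S(y)=p_S(y)\,\psi(\mathrm{err}(P_S,y))$ for each $y$.
> 2. Find the first $j$ with $u_j<r_S(y_j)$.
>
> **Output:** $\hat y=y_j$.

**Theorem 1 (Replicability Guarantee).** Under Assumption 1, let $p$ be $(\alpha/8)$-accurate and $\eta$-stable. Then Algorithm 1 is $\rho$-replicable with
$$\rho=4\sqrt{n\eta}+\frac{16}{\alpha}\sqrt{\frac\kappa n}.$$
For every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\mathrm{err}(P,\hat y)\le\frac\alpha2+2\sqrt{\frac\kappa n}+\sqrt{\frac{2\log(1/\beta)}n}.$$

The usual analysis of the exponential mechanism gives $\eta$ of order $\log^2N/(\alpha n)^2$. We will replace one factor of $\log N$ by $\kappa$.

### 4.2 Replicable Learning with Linear Losses

Let $\mathcal X$ be a compact convex subset of the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\mathcal Z$ lie in the dual unit ball. Each answer is a point $x_y\in\mathcal X$, with loss $\ell(y,z)=\langle x_y,z\rangle$. We take $\mathrm{err}$ to be half the excess risk.

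Suppose that $R:\mathcal X\to[0,\kappa_R]$ is continuous and 1-strongly convex with respect to $\|\cdot\|$, where $\kappa_R\ge1$. Write $x(p)=\sum_yp(y)x_y$. Let $\bar z_S$ be the sample mean and let $q$ be uniform on $\mathcal Y$. We consider
$$p_S=\operatorname*{argmin}_{p\in\Delta(\mathcal Y)}\ \langle x(p),\bar z_S\rangle+\lambda R(x(p))+\tau\,\mathrm{KL}(p\|q).\tag{1}$$
For $\lambda=0$ this is the exponential mechanism. The middle term has range only $\lambda\kappa_R$, so $\lambda$ can be much larger than $\tau$.

> **Algorithm 2: Replicable learning with a regularized mean.**
>
> **Input:** a sample $S$, an accuracy $\alpha$ and a regularizer $R$.
>
> 1. Solve (1) with $\lambda=\alpha/(8\kappa_R)$ and $\tau=\alpha/(8\log N)$.
> 2. Run Algorithm 1 with $p_S$.
>
> **Output:** the answer returned by Algorithm 1.

**Theorem 2 (Stability Guarantee).** For $\lambda=a/\kappa_R$ and $\tau=a/\log N$, rule (1) is $a$-accurate and $\eta$-stable with
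$$\eta=\frac{\kappa_R\log N}{a^2n^2}.$$

**Theorem 3 (Sample Complexity).** Let $\alpha,\beta,\rho\in(0,1)$ and
$$n\ge C\Big(\frac{\kappa_R\log N}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\Big).$$
Then Algorithm 2 is $\rho$-replicable, and its excess risk is at most $2\alpha$ with probability at least $1-\beta$.

### 4.3 Replicable Solution of General Tasks

When the error is not linear in the data, there is no mean to regularize. A rule of the same quality nevertheless exists.

**Theorem 4 (Stability Guarantee).** Under Assumptions 1 and 2, for every $n\ge1$ and $a>0$ there is an $a$-accurate and $\eta$-stable rule with
$$\eta=\frac{64000\,\kappa B}{a^2n^2}.$$

Combining this rule with Algorithm 1 gives our main result.

**Theorem 5 (Sample Complexity).** Under Assumptions 1 and 2, let $\alpha,\beta,\rho\in(0,1)$ and
$$n\ge C\Big(\frac{\kappa B}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\Big).\tag{2}$$
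Then there is a $\rho$-replicable algorithm on $n$ samples such that, for every $P$, its output satisfies $\mathrm{err}(P,\hat y)\le\alpha$ with probability at least $1-\beta$.

Without replicability, Assumption 1 gives a sample size of order $\kappa/\alpha^2$. Replicability multiplies this bound by only $B/\rho^2$.

**Corollary 6.** Each of the following can be done $\rho$-replicably, with success probability $1-\beta$ and the sample size (2).

1. *Agnostic learning.* For a loss class satisfying Assumption 1, return a hypothesis with excess risk at most $\alpha$. Here $B=\max\{1,\log N\}$.
2. *Statistical queries.* Given $f_1,\dots,f_d:\mathcal Z\to[-1,1]$ and any map $g:[-1,1]^d\to\mathcal Y$, return $g(v)$ for some $v$ with $\max_i|v_i-\mathbb E_Pf_i|\le\alpha$. Here $\kappa=2\log(2d)$ and $B=\max\{1,\log N\}$.
3. *Conversion from pure privacy.* Suppose that a loss class satisfies Assumption 1 and has a $(1,0)$-differentially private learner on $m$ samples. Suppose this learner has excess risk at most $\alpha_0$ with probability at least $1/2$ under every $P$. Return a hypothesis with excess risk at most $\alpha_0+\alpha$. Here $B=m+1$.

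The map $g$ in part 2 is arbitrary. For example, the Chow–Liu tree on $m$ binary variables is a function of $O(m^2)$ expectations and takes at most $m^{m-2}$ values. It can therefore be computed replicably, for marginals within $\alpha$ of the true ones, from $O(m\log^2m/(\alpha^2\rho^2))$ samples at constant confidence.

## 5 Lower Bounds

Let $\mathcal Y$ be a family of $k$-element subsets of $\{1,\dots,d\}$, and let
$$\mathcal Z=\{-1,1\}^d,\qquad \ell(y,z)=-\frac1k\sum_{i\in y}z_i.\tag{3}$$
Call the family *$L$-rich* if $\mathbb E\max_{y\in\mathcal Y}|y\cap W|\ge0.99k$, where $W$ contains each coordinate independently with probability $\exp(-L)$.

**Theorem 7 (Lower Bound).** Let $\mathcal Y$ be $L$-rich with $L\ge300$, and let $0<\alpha\le1/8$ and $0<\rho\le1/100$. Suppose that a $\rho$-replicable algorithm on $n$ samples returns, under every $P$, a member of $\mathcal Y$ with excess risk at most $\alpha$ with probability at least $3/4$. Then
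$$n\ge\frac{c\,kL^2}{\alpha^2\rho^2}.$$

**Corollary 8 (Optimal Rates).** For $\alpha$ and $\rho$ as in Theorem 7, and success probability $3/4$, the replicable sample complexity is:

1. $\Theta(\kappa\log N/(\alpha^2\rho^2))$ in the worst case over loss classes that have at most $N$ hypotheses and satisfy Assumption 1, whenever $C\le\kappa\le\log N$;
2. $\Theta(k\log^2(d/k)/(\alpha^2\rho^2))$ for loss (3) on all $k$-element subsets, whenever $d\ge Ck$;
3. $\Theta(m\log^2m/(\alpha^2\rho^2))$ for loss (3) on the perfect matchings of $K_{m,m}$, whenever $m\ge C$.

Every class with $N$ hypotheses admits $\kappa=2\log(2N)$, so part 1 covers the whole range of $\kappa$ up to constants.

Pure privacy cannot be weakened to approximate privacy in Corollary 6. In part 2 above, take $d/k$ to be a large constant. Then $\kappa=O(1)$, and adding Gaussian noise to the sample mean gives a $(1,\delta)$-private learner of constant accuracy on $O(\sqrt{k\log(1/\delta)})$ samples. Replicable learning needs $\Omega(k)$ samples.

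## 6 Conclusion and Discussion

The two factors of $\log N$ in the known bound for replicable learning have different origins. One measures the complexity of the losses and can be replaced by their online complexity. The other measures the length of the answer. Their product is the optimal worst-case bound.

Three questions remain. First, our results concern samples and not running time. Program (1) has $N$ variables, and the rule of Theorem 4 comes from an existence proof. Second, we do not know whether the sequential complexity can be replaced by the ordinary Rademacher complexity. Third, our rules are stable in relative entropy, which is weaker than $(\epsilon,\delta)$-differential privacy with negligible $\delta$. We do not know whether that guarantee can be achieved with a sample size proportional to $\sqrt{\kappa\log N}$, up to logarithmic factors.

## A Proof of Theorem 1

**Information.** Let $S=(z_1,\dots,z_n)\sim P^n$ and $y\sim p_S$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. By the chain rule, the independence of the $z_i$, and the convexity of relative entropy,
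$$I(S;y)=\sum_iI(z_i;y,z_{<i})\le\sum_iI(z_i;y\mid z_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(p_S\|p_{S^{(i)}})\le\frac{n\eta}2 .$$
The last step uses the exchangeability of $S$ and $S^{(i)}$. With $\bar p=\mathbb Ep_S$, we have $I(S;y)=\mathbb E\,\mathrm{KL}(p_S\|\bar p)$. For an independent sample $S'$, Pinsker's inequality gives
$$\mathbb E\|p_S-p_{S'}\|_1\le2\,\mathbb E\|p_S-\bar p\|_1\le2\sqrt{n\eta}.\tag{4}$$

**Uniform convergence.** Jensen's inequality, symmetrization and Assumption 1 give
$$\mathbb E\|P_S-P\|_{\mathcal F}\le\mathbb E\|P_S-P_{S'}\|_{\mathcal F}\le2\sqrt{\kappa/n}.\tag{5}$$

**Replicability.** By Markov's inequality, $p_S$ gives mass at least $1/2$ to answers with $\mathrm{err}(P_S,y)\le\alpha/4$. Hence $\sum_yr_S(y)\ge1/2$, and the algorithm stops almost surely.

Consider the first pair $(y_j,u_j)$ accepted by at least one of the two runs. The outputs agree if both runs accept it. Given $S$ and $S'$, the probability of disagreement is therefore at most
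$$\frac{\|r_S-r_{S'}\|_1}{\sum_y\max\{r_S(y),r_{S'}(y)\}}\le2\|p_S-p_{S'}\|_1+\frac8\alpha\|P_S-P_{S'}\|_{\mathcal F}.$$
Here we used that $\psi$ takes values in $[0,1]$ and is $(4/\alpha)$-Lipschitz. Taking expectations and applying (4) and (5) proves the first claim.

**Accuracy.** The output has $r_S(\hat y)>0$, so $\mathrm{err}(P,\hat y)\le\alpha/2+\|P_S-P\|_{\mathcal F}$. Changing one data point changes this norm by at most $2/n$. McDiarmid's inequality and (5) prove the second claim. ∎

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Write the objective in (1) as $\Psi_S(p)=G_S(p)+\tau\,\mathrm{KL}(p\|q)$.

Compare $p_S$ with the point mass at an empirical risk minimizer. This shows that the expected empirical excess risk is at most $\lambda\kappa_R+\tau\log N=2a$. Thus the rule is $a$-accurate.

The minimizer $p_S$ has full support. Otherwise, along the segment from $p_S$ to $q$, the relative entropy would have initial slope $-\infty$, while the convex function $G_S$ would grow at most linearly.

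Fix $p$, and let $p_t=(1-t)p_S+tp$. Strong convexity gives
$$G_S(p_t)\le G_S(p_S)+t\big(G_S(p)-G_S(p_S)\big)-\frac\lambda2t(1-t)\|x(p)-x(p_S)\|^2 .$$
The derivative of $\mathrm{KL}(p_t\|q)$ at $t=0$ equals $\mathrm{KL}(p\|q)-\mathrm{KL}(p_S\|q)-\mathrm{KL}(p\|p_S)$. Since $\Psi_S(p_t)\ge\Psi_S(p_S)$, dividing by $t$ and letting $t\downarrow0$ yields
$$\Psi_S(p)-\Psi_S(p_S)\ge\frac\lambda2\|x(p)-x(p_S)\|^2+\tau\,\mathrm{KL}(p\|p_S).$$

Let $S,S'$ be neighbors, and put $D=\|x(p_S)-x(p_{S'})\|$. Add the last inequality for $(S,p_{S'})$ to the one for $(S',p_S)$. The regularizers cancel on the left, and we obtain
$$\lambda D^2+\tau J(p_S,p_{S'})\le\langle x(p_{S'})-x(p_S),\bar z_S-\bar z_{S'}\rangle\le\frac{2D}n .$$
Since $2D/n-\lambda D^2\le1/(\lambda n^2)$, we conclude that $J(p_S,p_{S'})\le1/(\lambda\tau n^2)$. ∎

**Proof of Theorem 3.** We first verify Assumption 1 with
$$\kappa=15\kappa_R.\tag{6}$$
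The conjugate $R^*(u)=\max_{x\in\mathcal X}\{\langle x,u\rangle-R(x)\}$ of a 1-strongly convex function is 1-smooth in the dual norm. Let $U=\sum_{t\le T}\varepsilon_tz_t$ and $s>0$. Applying smoothness one step at a time gives
$$\mathbb ER^*(sU)\le R^*(0)+s^2T/2\le s^2T/2 .$$
Hence $\mathbb E\max_{x\in\mathcal X}\langle x,U\rangle\le\inf_{s>0}(\kappa_R/s+sT/2)=\sqrt{2\kappa_RT}$, and the same holds for $-U$. For a fixed $x_0\in\mathcal X$,
$$\max_x|\langle x,U\rangle|\le|\langle x_0,U\rangle|+\max_x\langle x,U\rangle+\max_x\langle x,-U\rangle .$$
The expectation of the right side is at most $\sqrt T+2\sqrt{2\kappa_RT}\le\sqrt{15\kappa_RT}$, which proves (6).

The theorem now follows from Theorem 1 and from Theorem 2 with $a=\alpha/8$. ∎

## C Proof of Theorem 4

For $S=(z_1,\dots,z_n)$, let $H(S)=\sum_i\delta_{z_i}=nP_S$. We first show that a stationary reversible chain on datasets moves by only the square root of its expected number of jumps.

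**Lemma 9.** Under Assumption 1, let $(X_t)$ be a stationary reversible Markov chain on a finite subset of $\mathcal Z^n$. Suppose that each step either stays in place or moves to a neighbor, and let $s=\mathbb P[X_1\ne X_0]$. Then, for every integer $k\ge0$,
$$\mathbb E\|H(X_k)-H(X_0)\|_{\mathcal F}\le16\sqrt{\kappa ks}.$$

*Proof.* We may assume $k\ge1$.

*Step 1: sparse sums.* Suppose that each $A_t$ is either zero or a point mass, and is chosen before the fresh sign $\varepsilon_t$. Let $\nu$ be the number of nonzero terms among $A_1,\dots,A_k$. Group the nonzero terms into blocks, where block $j\ge0$ holds those of ranks $2^j,\dots,2^{j+1}-1$.

Condition on the history at the moment when the first term of block $j$ has been chosen, before its sign is drawn. If the block ends up incomplete, pad it to length $2^j$ with a fixed point mass and fresh signs. By Jensen's inequality, padding does not decrease the expected norm. Assumption 1 therefore bounds the conditional expected norm of the signed block by $\sqrt{\kappa2^j}$. Summing over blocks,
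$$\mathbb E\Big\|\sum_{t\le k}\varepsilon_tA_t\Big\|_{\mathcal F}\le\sqrt\kappa\ \mathbb E\sum_{j:\,2^j\le\nu}2^{j/2}\le3.5\sqrt{\kappa\,\mathbb E\nu}.\tag{7}$$

*Step 2: the forward martingale.* Define
$$b(S)=\mathbb E[H(X_1)-H(X_0)\mid X_0=S],\qquad M=H(X_k)-H(X_0)-\sum_{t=0}^{k-1}b(X_t).$$
We use sequential symmetrization (Rakhlin et al., 2015). Generate step $t$ by drawing two independent successors $X_t^+,X_t^-$ of $X_{t-1}$, then drawing a fresh sign $\varepsilon_t$, and setting $X_t=X_t^{\varepsilon_t}$. Put $D_t^\pm=H(X_t^\pm)-H(X_{t-1})$.

Given the whole path $(X_0,\dots,X_k)$, the unused increment at step $t$ has mean $b(X_{t-1})$. Jensen's inequality gives
$$\mathbb E\|M\|_{\mathcal F}\le\mathbb E\Big\|\sum_{t\le k}\varepsilon_t(D_t^+-D_t^-)\Big\|_{\mathcal F}.$$
Each $D_t^\pm$ is zero if the successor equals $X_{t-1}$, and is otherwise a difference of two point masses. By stationarity, the second case has probability $s$. The sum therefore splits into four sums of the kind in Step 1, each with $\mathbb E\nu=ks$. By (7), $\mathbb E\|M\|_{\mathcal F}\le14\sqrt{\kappa ks}$.

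*Step 3: cancelling the drift.* By reversibility,
$$M'=H(X_0)-H(X_k)-\sum_{t=1}^kb(X_t)$$
has the same law as $M$. Moreover,
$$2\big(H(X_k)-H(X_0)\big)=M-M'+b(X_0)-b(X_k).$$
Since $\mathbb E\|b(X_0)\|_{\mathcal F}\le2s$, the expected norm of $H(X_k)-H(X_0)$ is at most $14\sqrt{\kappa ks}+2s\le16\sqrt{\kappa ks}$. ∎

**Proof of Theorem 4.** It suffices to construct a rule on $\Omega=\mathcal Z_0^n$ for each finite $\mathcal Z_0\subseteq\mathcal Z$. Indeed, take finite sets increasing to $\mathcal Z$, and pass to a subsequence along which $p_S$ converges for every $S$. Accuracy passes to the limit by continuity, and stability by the lower semicontinuity of $J$.

The case $|\mathcal Z_0|=1$ is trivial, so assume $|\mathcal Z_0|\ge2$. Let $E$ be the set of unordered pairs of neighbors in $\Omega$. For a rule $p$ and an edge $e=\{S,S'\}$, write
$$\mathcal E_S(p)=\sum_yp_S(y)\,\mathrm{err}(P_S,y),\qquad J_e(p)=J(p_S,p_{S'}).$$
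Call $p$ *finite* if every $J_e(p)$ is finite.

*Step 1: duality.* Suppose that no rule satisfies the theorem. Consider the vectors in $\mathbb R^\Omega\times\mathbb R^E$ that dominate $\big((\mathcal E_S(p)/a)_S,(J_e(p)/\eta)_e\big)$ coordinatewise for some finite rule $p$. They form a nonempty convex set, because $\mathcal E_S$ is linear and $J$ is jointly convex.

This set is disjoint from the open convex set of vectors whose coordinates are all below 1. A separating hyperplane gives nonnegative weights $\tilde\pi_S,\tilde w_e$, with total sum 1, such that
$$\frac1a\sum_S\tilde\pi_S\,\mathcal E_S(p)+\frac1\eta\sum_e\tilde w_eJ_e(p)\ge1\quad\text{for every finite rule }p.\tag{8}$$
Choose strictly positive probability vectors $\pi$ on $\Omega$ and $w$ on $E$ with $\pi\ge\tilde\pi/2$ and $w\ge\tilde w/2$. We will construct a finite rule with
$$\sum_S\pi_S\,\mathcal E_S(p)\le\frac a5,\qquad\sum_ew_eJ_e(p)\le\frac\eta5.\tag{9}$$
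For this rule the left side of (8) is at most $4/5$, a contradiction.

*Step 2: the rule.* Let $s=\min_S\pi_S$. For neighbors $S,S'$, set
$$K(S,S')=\frac{s\,w_{\{S,S'\}}}{2\pi_S}.$$
These entries sum to at most $1/2$ in each row, and we put the remaining mass on the diagonal. The resulting chain $(X_t)$ is irreducible and reversible with respect to $\pi$. At stationarity it moves with probability exactly $s$.

Let $p^0_S$ be $q$ conditioned on $\{y:\mathrm{err}(P_S,y)=0\}$. Assumption 2 gives $\mathrm{KL}(p^0_S\|q)\le B$. Set
$$T=\frac{(an/80)^2}{\kappa},\qquad m=\frac Ts .$$
Let $\zeta$ be a geometric random variable on $\{0,1,\dots\}$ with mean $m$, independent of the chain. Define
$$p_S=\mathbb E\big[p^0_{X_\zeta}\mid X_0=S\big].$$
By irreducibility, all the $p_S$ have the same support, namely the union of the supports of the $p^0_S$. In particular, $p$ is finite. Conditioning on whether $\zeta=0$ gives
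$$p_S-p^0_S=m\sum_{S'}K(S,S')(p_{S'}-p_S).\tag{10}$$

*Step 3: accuracy.* Start the chain from $\pi$ and draw $y\sim p^0_{X_\zeta}$. Then $\mathrm{err}(P_{X_\zeta},y)=0$, so
$$\mathrm{err}(P_{X_0},y)\le\frac1n\|H(X_\zeta)-H(X_0)\|_{\mathcal F}.$$
By Lemma 9 and Jensen's inequality,
$$\sum_S\pi_S\,\mathcal E_S(p)\le\frac{16}n\,\mathbb E\sqrt{\kappa\zeta s}\le\frac{16\sqrt{\kappa T}}n=\frac a5 .$$

*Step 4: stability.* Let $g_S=\log(p_S/q)$ on the common support. Then
$$\langle p_S,g_S\rangle=\mathrm{KL}(p_S\|q)\ge0,\qquad\langle p^0_S,g_S\rangle=\mathrm{KL}(p^0_S\|q)-\mathrm{KL}(p^0_S\|p_S)\le B .$$
Take the inner product of (10) with $\pi_Sg_S$ and sum over $S$. Combining the two orientations of each edge gives
$$-B\le\frac{ms}2\sum_{\{S,S'\}\in E}w_{\{S,S'\}}\langle p_{S'}-p_S,\,g_S-g_{S'}\rangle=-\frac T2\sum_ew_eJ_e(p).$$
Hence
$$\sum_ew_eJ_e(p)\le\frac{2B}T=\frac{12800\,\kappa B}{a^2n^2}=\frac\eta5 .$$
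This proves (9) and the theorem. ∎

## D Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** Apply Theorem 4 with $a=\alpha/8$, and then Theorem 1. Since $B\ge1$, the probability of disagreement is $O(\sqrt{\kappa B/n}/\alpha)$. For a large enough constant in (2), this probability is at most $\rho$, and the error bound of Theorem 1 is at most $\alpha$. ∎

**Proof of Corollary 6.** In each part we apply Theorem 5 with accuracy $\alpha/2$.

For part 1, let $\mathrm{err}$ be half the excess risk, and let $q$ be uniform.

For part 2, let $\mathcal F=\{f_1,\dots,f_d\}$ and $v_P=(\mathbb E_Pf_i)_i$. Define
$$\mathrm{err}(P,y)=\min\big\{2,\ \inf\{\|v-v_P\|_\infty:g(v)=y\}\big\}.$$
This is a task over $\mathcal F$, and $\mathrm{err}(P,g(v_P))=0$. An answer with error at most $\alpha/2$ has the required form.

For part 3, let $\mathrm{err}(P,y)=\frac12(\text{excess risk of }y-\alpha_0)_+$. Following Beimel et al. (2013), let $q$ be the output distribution of the private learner on one fixed dataset. Every other dataset differs from it in at most $m$ entries. By group privacy, the learner's output distribution on any dataset is at most $\exp(m)\,q$ pointwise. Averaging over $S\sim P^m$ gives
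$$q\{y:\mathrm{err}(P,y)=0\}\ge\tfrac12\exp(-m),$$
so Assumption 2 holds with $B=m+1$. ∎

## E Proofs of Theorem 7 and Corollary 8

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use three standard facts.

- *Isoperimetry* (Borell, 1975). If $\gamma(A)=\Phi(-t)$, then the closed Euclidean $\delta$-neighborhood $A^\delta$ satisfies $\gamma(A^\delta)\ge\Phi(-t+\delta)$.
- *Concentration.* If $f$ is $\Lambda$-Lipschitz with mean zero, then $\gamma\{f\ge t\}\le\exp(-t^2/(2\Lambda^2))$ for $t\ge0$.
- *Tails.* For $t\ge2$, we have $\exp(-t^2)\le\Phi(-t)\le\varphi(t)/t$.

**Proof of Theorem 7.**

*Step 1: a prior.* Put $\sigma=4\alpha/\sqrt L$. For $g\in\mathbb R^d$, let $\theta_i(g)$ be $\sigma g_i$ clipped to $[-4\alpha,4\alpha]\subseteq[-1/2,1/2]$. Let $P_g$ be the product distribution on $\{-1,1\}^d$ with means $\theta_i(g)$. Define
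$$v_y(g)=\frac1k\sum_{i\in y}\theta_i(g),\qquad v^*(g)=\max_yv_y(g).$$
The excess risk of $y$ under $P_g$ is $v^*(g)-v_y(g)$.

Draw $g\sim\gamma$. Each $\theta_i$ equals $4\alpha$ independently with probability $\Phi(-\sqrt L)\ge\exp(-L)$. Richness gives $\mathbb E(4\alpha-v^*)\le0.08\alpha$. By Markov's inequality,
$$\gamma\{v^*<2\alpha\}\le0.04.\tag{11}$$
Each $v_y$ has mean zero and is $(\sigma/\sqrt k)$-Lipschitz, so
$$\gamma\{v_y\ge\alpha\}\le\exp(-kL/32).\tag{12}$$
The relative entropy between two signs with means $\theta,\theta'\in[-1/2,1/2]$ is at most $\frac43(\theta-\theta')^2$. Pinsker's inequality therefore gives
$$\mathrm{TV}(P_g^n,P_{g'}^n)\le\sigma\sqrt n\,\|g-g'\|_2.\tag{13}$$

*Step 2: cells.* For each seed $\omega$, define
$$f_y(g)=\mathbb P_{S\sim P_g^n}[\mathcal A(S;\omega)=y],\qquad A_y=\{g:f_y(g)\ge0.9\}.$$
The cells $A_y$ are closed and disjoint. Let $U$ be the complement of their union.

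Given $g$ and $\omega$, two runs disagree with probability $1-\sum_yf_y(g)^2\ge1-\max_yf_y(g)$. Replicability and Markov's inequality give
$$\mathbb E_{\omega,g}\big[1-\max_yf_y(g)\big]\le\rho,\qquad\mathbb E_\omega\gamma(U)\le10\rho.\tag{14}$$

*Step 3: small cells carry half the mass.* Put $u=\sqrt{kL}/8\ge2$. Call a cell *small* if $\gamma(A_y)\le\Phi(-u)$, and *large* otherwise. Let $V$ be the union of the small cells.

There are at most $1/\Phi(-u)\le\exp(kL/64)$ large cells. By (12), the probability that $g$ lies in a large cell $A_y$ and satisfies $v_y(g)\ge\alpha$ is at most $\exp(-kL/64)\le0.01$.

If the algorithm succeeds, then at least one of the following events occurs:

- $v^*(g)<2\alpha$;
- $g\in U$;
- $g\in A_y$ for some $y$, and the output is not $y$;
- $g$ lies in a large cell $A_y$ with $v_y(g)\ge\alpha$;
- $g\in V$.

By (11) and (14),
$$\tfrac34\le0.04+10\rho+\rho+0.01+\mathbb E_\omega\gamma(V).$$
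Hence $\mathbb E_\omega\gamma(V)\ge1/2$.

*Step 4: small cells have large boundaries.* Put $\delta=\min\{1,1/(10\sigma\sqrt n)\}$. By (13), every $g\in A_y^\delta\setminus A_y$ has $0.8\le f_y(g)<0.9$. These shells are therefore pairwise disjoint and contained in $U$.

A small cell of positive measure has $\gamma(A_y)=\Phi(-t)$ for some $t\ge u\ge\delta$. By isoperimetry,
$$\gamma(A_y^\delta\setminus A_y)\ge\Phi(-t+\delta)-\Phi(-t)\ge\delta\varphi(t)\ge\delta u\,\gamma(A_y).$$
Summing over the small cells gives $\gamma(U)\ge\delta u\,\gamma(V)$. Averaging over $\omega$ then gives $\delta u\le20\rho<1$.

In particular $\delta<1$, so $\delta=1/(10\sigma\sqrt n)$. We conclude that
$$\sqrt n\ge\frac u{200\,\sigma\rho}=\frac{L\sqrt k}{6400\,\alpha\rho}.\qquad∎$$

**Proof of Corollary 8.** Up to the sign of $z$, loss (3) is linear with $x_y=\mathbf 1_y/k$. These points lie in
$$\mathcal X=\Big\{x\in[0,1/k]^d:\sum_ix_i=1\Big\}.$$
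On this set, $R(x)=\sum_ix_i\log(dx_i)$ takes values in $[0,\log(d/k)]$. It is 1-strongly convex in $\ell_1$ by Pinsker's inequality. Theorem 3 now gives the upper bounds in parts 2 and 3, because $\log\binom dk\le k(1+\log(d/k))$ and $\log m!\le m\log m$. The upper bound in part 1 is Corollary 6.

For the lower bounds, split $km$ coordinates into $k$ blocks of size $m$. The *product family* consists of the sets with one coordinate in each block. With $L=\frac12\log m$, the random set $W$ misses a given block with probability at most $\exp(-\sqrt m)$. For $m$ above an absolute constant, the family is therefore $L$-rich and $L\ge300$.

For part 1, take $m=\lfloor\exp(\kappa/15)\rfloor$ and $k=\lfloor\log N/\log m\rfloor$. The product family has at most $N$ members. By (6), it satisfies Assumption 1 with constant $15\log m\le\kappa$. Since $kL^2\ge c\,\kappa\log N$, Theorem 7 gives the claim.

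For part 2, the family of all $k$-element subsets contains the product family with $m=\lfloor d/k\rfloor$. It is therefore also $L$-rich, and Theorem 7 applies.

For part 3, again take $L=\frac12\log m$, and match the rows greedily using edges of $W$. Row $j$ has at least $m-j+1$ free columns. The expected number of unmatched rows is thus at most
$$\sum_{i\ge1}\exp(-i/\sqrt m)\le\sqrt m\le0.01m .$$
Every partial matching of $K_{m,m}$ extends to a perfect one. The family is therefore $L$-rich with $k=m$, and Theorem 7 applies. ∎
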